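# Weighted algorithms complete wide matrices as soon as they are identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative reweighting for the exact completion of a $d\times n$ matrix of rank $r$ whose columns are observed on independent random sets of rows. We first define an estimator through a fixed-point equation for a $d\times d$ matrix of weights, and show that an approximate solution can be computed in polynomial time. If the rank survives the deletion of polynomially many (in $d$) columns, then with high probability every solution reconstructs the matrix whenever rank minimization does. No incoherence is assumed, and no factor is lost in the sampling rate. In particular, a matrix in general position with $n\ge Cd^6$ is reconstructed from $r+1$ random entries per column, whereas $r$ entries per column never determine it. We then give a second algorithm which reaches the same limit for $b$-bit integer matrices with only $d\cdot\mathrm{poly}(r,b,\log d)$ columns.

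## 1 Introduction

Matrix completion asks for a matrix of low rank given some of its entries. The ideal procedure, rank minimization, is intractable in the worst case [9]. Nuclear norm minimization [2] is tractable, but it needs more entries and fails on coherent matrices.

Gaïffas and Lecué [8] asked whether this loss can be reduced by iterative weighting, as it is for sparse vectors [3]. They defined an estimator by a weighted fixed-point equation and tested it on $500\times500$ matrices with 30% of the entries observed. It succeeded up to rank 70. The nuclear norm stopped at 35, and counting parameters allows at most 81. This suggests a stronger question: *can a weighted polynomial-time algorithm succeed as soon as rank minimization does?*

We prove that it can, for wide matrices of any rank.

- Suppose that lowering the rank requires deleting at least $\mathrm{poly}(d,\log n)$ columns. At every sampling rate, it is exponentially unlikely that rank minimization succeeds and our algorithm fails (Corollary 1).
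- A matrix whose $r\times r$ minors are all non-zero is completed from $r+1$ random entries per column if $n\ge Cd^6$ (Corollary 2).
- For integer matrices, the width can be nearly linear in $d$, up to factors polynomial in the rank and the bit size (Theorem 3).

The width is a real restriction. We prove nothing about square matrices, and we do not claim that our exponents are optimal. Sections 2 and 3 describe the two algorithms, and Section 4 contains the proofs.

## 2 Weighted completion at the identifiability threshold

Let $A_0=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be a deterministic matrix of known rank $1\le r<d$, with column space $U$. The column $x_j$ is observed without noise on a *mask* $\Omega_j\subset\{1,\dots,d\}$. The masks are independent copies of a random set $\Omega$ with arbitrary law.

We write $x_\Omega$ and $U_\Omega$ for restrictions to $\Omega$, and $W_\Omega$ for a principal submatrix. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. The orthogonal projection onto $V$ is $P_V$. The letters $c,C,c_0,c_1,\dots$ denote positive absolute constants. We say that $A_0$ is in *general position* if all its $r\times r$ minors are non-zero.

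For matrices of coherence $\mu_0$, efficient algorithms are now known to succeed with $C\mu_0r\log n$ entries per column, which is the optimal order over this class [10, 11, 21]. Kelner et al. [12] replace incoherence by a quantitative regularity condition and use $r^{1+o(1)}$ entries per column, up to logarithmic factors. For wide matrices, there are local convergence results under incoherence [1]. The second moment of the columns can also be estimated from two entries per column [4], with an error that decays only polynomially in $n$.

Identifiability needs much less. Pimentel-Alarcón, Boston and Nowak [14] showed that suitable patterns with $r+1$ entries per column determine a generic matrix. Their result is the closest to ours, but it describes the matrix as the solution of a polynomial system. We know of no earlier efficient algorithm proved to reach this limit with random masks and general rank.

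We use the following terms. A mask is *spanning* if $\dim U_\Omega=r$. It *detects* $y\in\mathbb R^d$ if $y_\Omega\notin U_\Omega$. A *check* is a vector of $U^\perp$. If some $\Omega_j$ is not spanning, then $x_j$ cannot be recovered even when $U$ is known. Our assumptions involve two numbers $\theta$ and $N$.

**(A1)** Every $y\notin U$ is detected by $\Omega$ with probability at least $\theta$.

**(A2)** Deleting fewer than $N$ columns of $A_0$ does not lower its rank.

Conditions of both kinds are necessary. If no observed mask detects some $y\notin U$, then $U$ can be tilted slightly towards $y$ and still fit the data. If deleting a set of columns lowers the rank, then uniqueness requires every row to be observed in one of them.

### 2.1 A new estimator

Given a weight matrix $W\succ0$, let $S_\Omega$ be $(W_\Omega)^{-1}$, padded with zeros to size $d\times d$. We complete each column by weighted least squares:
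$$
\hat x_j=\operatorname*{argmin}\{t^\top W^{-1}t:\ t_{\Omega_j}=(x_j)_{\Omega_j}\}=WS_{\Omega_j}x_j .
$$
The minimum is $Q(x_j,\Omega_j)$, where $Q(x,\Omega)=x^\top S_\Omega x$. The column receives the weight $a_j=(1+Q(x_j,\Omega_j)/\nu)^{-1}$, and the weight matrix is recomputed as
$$
T(W)=\frac1n\sum_{j=1}^n\Big(a_j\hat x_j\hat x_j^\top+W-WS_{\Omega_j}W\Big)+\alpha W+\lambda I .
\tag{2.1}
$$
Only observed entries enter this formula. The parameter $\lambda\in(0,1]$ sets the accuracy, and
$$
\alpha=\frac{\theta}{100\,d},\qquad \nu=\frac{4rn}{N}.
$$
We call $W$ an *approximate fixed point* if
$$
(1-\alpha/8)\,W\preceq T(W)\preceq(1+\alpha/8)\,W .
\tag{2.2}
$$
Let $V$ be spanned by $r$ leading eigenvectors of $W$. The estimator $\hat A_W$ has as its $j$-th column the vector of $V$ that best fits $(x_j)_{\Omega_j}$ in least squares.

The ingredients of (2.1) are known. Without the last two terms, it is an EM-type iteration for a Student scatter matrix with missing data [5, 13], related to Tyler's estimator [7, 18]. Reweighted least squares was used for low-rank recovery in [6]. Xin and Wipf [20] observed numerically that likelihood-based weights come close to the parameter count. Our contribution is the global analysis, in which the term $\alpha W$ plays an essential part.

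### 2.2 Every fixed point reconstructs the matrix

Let $\chi\ge2$ be any number such that:

- every column of $A_0$ has norm at most $\chi$;
- every submatrix of $A_0$ with $r$ columns and rank $r$ has $r$-th singular value at least $1/\chi$;
- every linearly independent family of unit checks of minimal support has smallest singular value at least $1/\chi$.

Such a number always exists. It affects the running time, but not the number of observations. If the entries are integers bounded by $2^b$, one can take $\log\chi\le Cd^2(b+\log d)$. Indeed, checks of minimal support are proportional to vectors of minors, and non-zero integer Gram determinants are at least 1.

**Theorem 1.** *Assume (A1), (A2) and*
$$
N\ge c_0\,\frac{r^2d^3(d+\log n)}{\theta^2}.
\tag{2.3}
$$
*With probability at least $1-e^{-d}$, either some $\Omega_j$ is not spanning, or both of the following hold.*

1. *Every row is observed in at least $\alpha n$ columns.*
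2. *For every $\lambda\le(\chi n)^{-2c_1}$ and every approximate fixed point $W$,*
$$
\|\hat A_W-A_0\|_2\le(\chi n)^{c_1}\sqrt\lambda .
$$

**Theorem 2.** *Suppose that every row is observed in at least $\alpha n$ columns. Start from $W=I$ and iterate*
$$
W\leftarrow(1-\gamma)W+\gamma\,T(W),\qquad \gamma=1/(10\nu).
$$
*Then (2.2) is reached within $C\nu\alpha^{-2}\big(d\log(e/\lambda)+\nu\log\chi\big)$ iterations.*

Accuracy $\delta$ is thus obtained in time polynomial in $n$, $\log\chi$ and $\log(1/\delta)$. An integer matrix is recovered exactly, by rounding, in time polynomial in $n$ and $b$. We summarize these conclusions by saying that the algorithm *reconstructs* $A_0$.

To explain the mechanism, put $\varphi(q)=q/(1+q/\nu)$ and
$$
\Pi=W^{1/2}S_\Omega W^{1/2},\qquad R=\frac{gg^\top}{1+Q/\nu},\qquad\text{where } g=\Pi W^{-1/2}x .
$$
The matrix $\Pi$ is an orthogonal projection of rank $|\Omega|$. Moreover $|g|^2=Q$, $\operatorname{tr}R=\varphi(Q)$ and $0\preceq R\preceq\nu\Pi$. With hats denoting averages over the pairs $(x_j,\Omega_j)$,
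$$
G:=I-W^{-1/2}T(W)W^{-1/2}=\hat\Pi-\hat R-\alpha I-\lambda W^{-1}.
\tag{2.4}
$$
A fixed point therefore has $\hat R\preceq\hat\Pi$. Because the masks do not depend on the columns, this forces $\operatorname{tr}\hat R$ to be at most $r$, up to a small error (Lemma 2). By the trace of (2.4), any excess of the mask size over $r$ must then be absorbed by eigenvalues of $W$ of order $\lambda$. Their eigenvectors are close to checks, and an excess of one entry is enough to find them all.

### 2.3 No loss with respect to rank minimization

**Corollary 1.** *Observe each entry independently with probability $p\in(0,1]$. Assume (A2) with $N\ge Cr^2d^5(d+\log n)$, and run the algorithm with $\theta=1/(16d)$. The probability that $A_0$ is the unique completion of minimal rank, and yet is not reconstructed, is at most $e^{-d}$.*

**Corollary 2.** *Let $A_0$ be in general position with $n\ge Cd^6$, and observe $r+1$ uniformly chosen entries of each column. With $\theta=(r+1)/d$ and $N=n-r+1$, the algorithm reconstructs $A_0$ with probability at least $1-e^{-d}$.*

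The number $r+1$ is optimal: with $r$ entries per column, every generic $r$-dimensional subspace fits the data. Some width is also unavoidable, since comparing $(r+1)n$ with the $r(d+n-r)$ parameters gives $n\ge r(d-r)$.

For comparison, let $A_0=uv^\top$, where $u$ and $v$ both have the form $(t,1,\dots,1)$ with $t$ large. Replacing the entry $t^2$ by zero lowers the nuclear norm. Nuclear norm minimization therefore succeeds with probability at most $p$, whereas Corollary 2 needs two entries per column.

*Remark 1.* We treat all fixed points because weighted equations need not have a unique solution. This applies to the equation of [8], contrary to Theorem 4 there. In their notation, observe two off-diagonal ones in a $2\times2$ matrix, and take $\lambda/w_1<1\le\lambda/w_2$. Both matrices $a\begin{pmatrix}\pm1&1\\1&\pm1\end{pmatrix}$, with $a=(1-\lambda/w_1)/(1+2\tau)$, are fixed points.

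## 3 Weighted completion from nearly linearly many columns

The iteration of Theorem 2 takes many short steps and reuses all the data. We now take longer steps, each based on a new batch of columns.

**Theorem 3.** *Let $A_0$ be in general position, with integer entries bounded in absolute value by $2^b$, $b\ge1$. Observe $r+1$ uniformly chosen entries of each column, and assume that*
$$
n\ge c_2\,d\,r^{16}(b+\log d)^2 .
$$
*Then the algorithm below returns $A_0$ with probability at least $1-1/d$, in time polynomial in $n$.*

Once $U$ is known, any further column needs only $r$ entries. For a wider matrix, the number of entries used thus exceeds the number of parameters by at most $O(d\,r^{16}(b+\log d)^2)$.

### 3.1 Computing the weights

Set aside half of the columns for verification, and let $n$ now count the others. Put
$$
k=r+1,\quad \eta=\frac1{200k},\quad \alpha=\frac\eta d,\quad \xi=\frac\eta r,\quad \nu=8r,\quad t=\frac{\eta}{4\nu r},\quad \lambda=(2^bd)^{-c_3r},
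$$
$$
K=\Big\lceil \frac{c_4\nu\log(1/\lambda)}{\eta t}\Big\rceil,\qquad m=\Big\lceil\frac{c_5\nu^2\log(dK)}{\alpha\xi^2}\Big\rceil .
$$
The assumption on $n$ gives $mK\le\xi n/(8\nu)$.

Draw $L=\lceil n^{c_6}\rceil$ independent uniform orderings of the rows, and let $\Lambda_l$ consist of the first $r$ rows of the $l$-th ordering. A *simulated mask* is $\Lambda_l\cup\{i\}$, with $l$ uniform and $i$ uniform outside $\Lambda_l$. Here $\mathbb E$ denotes the average over simulated masks, and $\bar\Pi=\mathbb E\Pi$. These averages require no data. Let $h(s)=s^2/(1+s)$.

Start from $W=I$ and repeat the following steps $K$ times.

1. While $\bar\Pi$ has a unit eigenvector $z$ with eigenvalue below $\alpha/2$, replace $W$ by $W^{1/2}(I+zz^\top)W^{1/2}$. Record the resulting $W$.
2. Draw $m$ unused columns uniformly, one after another. Let $\tilde R$ be the average of their matrices $R$, minus $\xi\bar\Pi$.
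3. Find $\Gamma\succeq0$ with $F(\Gamma)\le0$ and $\nabla F(\Gamma)\succeq-\xi\bar\Pi$, where $F$ is the convex function
$$
F(\Gamma)=\operatorname{tr}\big[\Gamma(\bar\Pi-\tilde R)\big]+\nu\,\mathbb E\operatorname{tr}h(\Pi\Gamma\Pi).
$$
Put $W'=W^{1/2}(I+\Gamma)W^{1/2}$.
4. Replace $W$ by $(1-t)W'+t\lambda I$.

### 3.2 Extracting and verifying the solution

Let $\chi_0=(r2^b)^r$. By Cramer's rule, each row of $A_0$ is a combination of the rows in $\Lambda_l$. Its coefficients are fractions with numerator and denominator bounded by $\chi_0$. For each recorded $W$ and each $l$, we try to find them as follows.

For $i\notin\Lambda_l$, test whether the smallest eigenvalue of $W_{\Lambda_l\cup\{i\}}$ is at most $2\lambda$. If it is, scale a corresponding eigenvector so that its $i$-th coordinate is $-1$. Round the other coordinates to fractions of the above size, and take them as the coefficients of row $i$. These rows, and those of $\Lambda_l$, are called *known*.

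Next, suppose that some row is the only unknown row in the masks of $r$ columns. The known rows determine these columns on $\Lambda_l$, and a linear system then gives the coefficients of the new row. Repeat until every row is known. Abandon the attempt if it gets stuck or produces a fraction that is too large.

Each completed attempt gives a candidate subspace of dimension $r$. Choose one that fits the observations in all the columns set aside, and use it to complete the matrix.

## 4 Proofs

### 4.1 Four lemmas

A bar denotes the expectation when $x$ is uniform among the columns and $\Omega$ is an independent mask. We also write $\bar Q(x)=\mathbb E_\Omega Q(x,\Omega)$ and
$$
\ell(W;x,\Omega)=\log\det W_\Omega+\nu\log\big(1+Q(x,\Omega)/\nu\big).
$$

**Lemma 1.** *Let $\Delta$ be symmetric with $I+\Delta\succ0$. Put $W'=W^{1/2}(I+\Delta)W^{1/2}$ and $M=\Pi\Delta\Pi$. Then*
$$
W^{1/2}S_\Omega(W')W^{1/2}=\Pi-M+h(M),
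\tag{4.1}
$$
$$
\ell(W')-\ell(W)\le\operatorname{tr}[\Delta(\Pi-R)]+\nu\operatorname{tr}h(M).
\tag{4.2}
$$
*Moreover, if $W\succeq\lambda I$ and each row belongs to $\Omega$ with probability at least $\alpha$, then*
$$
\mathbb E\log\det W_\Omega-\alpha\log\det W\ge-\mathbb E|\Omega|\,\log(1/\lambda).
\tag{4.3}
$$

*Proof.* Let $I_\Omega$ consist of the columns of $I$ indexed by $\Omega$. The matrix $E=W^{1/2}I_\Omega W_\Omega^{-1/2}$ has orthonormal columns, and
$$
EE^\top=\Pi,\qquad W'_\Omega=W_\Omega^{1/2}(I+E^\top\Delta E)W_\Omega^{1/2}.
$$
Since $(1+s)^{-1}=1-s+h(s)$, this gives (4.1). It also shows that $\log\det W_\Omega$ changes by $\log\det(I+M)\le\operatorname{tr}(\Delta\Pi)$.

By (4.1), $Q$ changes by $-g^\top\Delta g+g^\top h(M)g$. Now (4.2) follows from the concavity of the logarithm, $h(M)\succeq0$ and $\varphi\le\nu$.

For (4.3), take a Gaussian vector with covariance $W$. Let $v_i\ge\lambda$ be the variance of its $i$-th coordinate given the preceding ones. Then $\det W=\prod_iv_i$. Conditioning on fewer coordinates can only increase a variance, so $\det W_\Omega\ge\prod_{i\in\Omega}v_i$. The left side of (4.3) is therefore at least $\sum_i(\mathbb P[i\in\Omega]-\alpha)\log\lambda$. ∎

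The next lemma is the main step. Fix an orthonormal basis $U_0\in\mathbb R^{d\times r}$ of $U$, and put
$$
H=W^{-1/2}U_0,\qquad B(W)=H^\top\bar\Pi H=U_0^\top\,\mathbb E[S_\Omega]\,U_0,\qquad f(W)=\frac1n\sum_j\varphi\big(\bar Q(x_j)\big).
$$

**Lemma 2.** *For all $W\succ0$ and $\mu>0$,*
$$
\operatorname{tr}\bar R\le f(W)\le\operatorname{tr}\big[(B+\mu I)^{-1}H^\top\bar RH\big]+\mu\max_j|x_j|^2 .
$$
*In particular, $\bar R\preceq s\bar\Pi$ with $s>0$ implies $f(W)\le sr$.*

*Proof.* The first inequality holds because $\varphi$ is concave.

Fix a non-zero column $x=U_0v$. Then $Q=v^\top H^\top g$ and $v^\top(B+\mu I)v=\bar Q+\mu|x|^2$. The Cauchy–Schwarz inequality gives
$$
\operatorname{tr}\big[(B+\mu I)^{-1}H^\top RH\big]=\frac{g^\top H(B+\mu I)^{-1}H^\top g}{1+Q/\nu}\ge\frac{Q\varphi(Q)}{\bar Q+\mu|x|^2}.
$$
The function $q\mapsto q\varphi(q)$ is convex, and $\varphi(q)\le q$. Hence the expectation over $\Omega$ of the right side is at least
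$$
\frac{\bar Q\varphi(\bar Q)}{\bar Q+\mu|x|^2}\ge\varphi(\bar Q)-\mu|x|^2 .
$$
Average over the columns. For the last claim, use $H^\top\bar RH\preceq sB$ and let $\mu\to0$. ∎

The weights depend on the masks and may be very badly conditioned, so we need a deviation bound that holds for all $W$. We obtain it by counting sign patterns, as was done for low-rank prediction in [16].

**Lemma 3.** *Let $0<\xi,\beta\le1\le\nu$ and $\xi\beta n\ge C\nu d^2\big(d+\log(n\nu/\beta)\big)$. With probability at least $1-e^{-c\xi\beta n/\nu}$, for every $W\succ0$,*
$$
X\preceq(1+\xi)Y+\beta I\qquad\text{whenever }\{X,Y\}=\{\hat\Pi,\bar\Pi\}\text{ or }\{\hat R,\bar R\}.
$$

*Proof.* Write a unit vector as $z=W^{1/2}v/|W^{1/2}v|$. Then
$$
z^\top\Pi z=\frac{v^\top WS_\Omega Wv}{v^\top Wv},\qquad z^\top Rz=\frac{(v^\top WS_\Omega x_j)^2}{(1+Q/\nu)\,v^\top Wv}.
$$
For fixed $(j,\Omega)$, these are rational functions of $(W,v)$ of degree $O(d)$, with positive denominators and values in $[0,\nu]$.

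Round them down to multiples of $\beta/2$. The resulting functions of $(j,\Omega)$ are determined by the signs of $O(n2^d\nu/\beta)$ polynomials in at most $2d^2$ variables. A family of $s$ polynomials of degree at most $D$ in $q$ variables has at most $(CDs)^q$ sign patterns [15, 19]. So there are at most $\exp\big(Cd^2(d+\log(n\nu/\beta))\big)$ rounded functions.

For each of them, the values at the pairs $(j,\Omega_j)$ are independent. Let $w$ be the mean of their average. By Bernstein's inequality, the average deviates from $w$ by more than $(\xi w+\beta/2)/2$ with probability at most $2e^{-c\xi\beta n/\nu}$. Take a union bound and undo the rounding. ∎

**Lemma 4.** *Assumption (A1) holds in the following two cases.*

1. *With $\theta=1/(16d)$, if the rows belong to $\Omega$ independently with probability $p$, and $\Omega$ is spanning with probability at least $1/2$.*
2. *With $\theta=(r+1)/d$, if all masks of size $r$ are spanning and $\Omega$ is uniform of size $r+1$.*

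*Proof.* Fix $y\notin U$. Every mask that detects $y$ contains a detecting set of size at most $r+1$.

(1) We may assume that $y$ is detected with probability below $1/4$. Then, with probability at least $1/4$, the mask is spanning and does not detect $y$. Such a mask singles out one $u\in U$ with $u_\Omega=y_\Omega$, and adding a row where $u\ne y$ makes it detecting.

This operation multiplies the probability of the mask by at least $p$. It is at most $(r+1)$-to-one, because the added row lies in every detecting subset of the new mask. Since $pd=\mathbb E|\Omega|\ge r/2$, the detection probability is at least $p/(4(r+1))\ge1/(16d)$.

(2) We claim that at least $\binom{d-1}{r}$ sets of size $r+1$ detect $y$. This is a classical bound on the number of bases of a paving matroid, and we recall the induction. The claim is clear if $r=0$ or $d=r+1$. Otherwise, choose a row $i$ outside some detecting set, and subtract a vector of $U$ so that $y_i=0$.

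Deleting row $i$ gives at least $\binom{d-2}{r}$ detecting sets that avoid $i$. Applying the claim to $\{u\in U:u_i=0\}$ on the other rows gives at least $\binom{d-2}{r-1}$ that contain $i$. Finally, $\binom{d-1}{r}/\binom d{r+1}=(r+1)/d$. ∎

### 4.2 Proofs for Section 2

#### 4.2.1 Proof of Theorem 1

Put $\eta=\theta/100=\alpha d$, $\xi=\eta/r$ and $\kappa=\lambda/\alpha$. By (2.3), the numbers $d$, $\nu$ and $1/\alpha$ are at most $n$.

If $\Omega$ fails to be spanning with probability above $\eta/r$, then all the $\Omega_j$ are spanning with probability at most $e^{-\eta n/r}\le e^{-d}$, and we are done. We therefore assume the opposite.

We work on the event of Lemma 3 with $\beta=\alpha/16$. By (2.3), it has probability at least $1-e^{-d}$.

Let $e_i$ be a coordinate vector. If $e_i\notin U$, every mask that detects it contains $i$. If $e_i\in U$, every spanning mask contains $i$. Thus $\mathbb P[i\in\Omega]\ge\theta/2$, and Lemma 3 at $W=I$ gives the first assertion.

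Now let $W$ be an approximate fixed point, so that $\|G\|\le\alpha/8$.

*Step 1: $W$ is large on $U$.* By (2.4), $\hat R\preceq\hat\Pi-\frac78\alpha I$. Two applications of Lemma 3 give
$$
\bar R+\tfrac34\alpha I\preceq(1+3\xi)\bar\Pi .
$$
Hence $\bar\Pi\succeq\frac\alpha2I$, and Lemma 2 gives
$$
\operatorname{tr}\bar R\le f(W)\le r+3\eta .
\tag{4.4}
$$
Since $\varphi(\nu)=\nu/2$, at most $2(r+3\eta)n/\nu<N$ columns have $\bar Q>\nu$. By (A2), we can choose $r$ independent columns among the others. Call $X$ the matrix they form.

Each of these columns satisfies $x^\top W^{-1}x\le2\bar Q(x)/\alpha\le2\nu/\alpha$, so $XX^\top\preceq(2r\nu/\alpha)W$. Consequently, for every spanning mask, including the full one,
$$
W_\Omega\succeq\omega P_{U_\Omega},\qquad\text{where }\omega=\frac{\alpha}{2r\nu\chi^2}.
\tag{4.5}
$$
For $c_1$ large enough, $\kappa/\omega$ is smaller than any prescribed power of $1/(\chi n)$. In particular, $r\kappa/\omega\le\eta$.

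*Step 2: most $W_\Omega$ have only $r$ large eigenvalues.* Let $\Delta=W(W+\kappa I)^{-1}$. Then $0\preceq\Delta\preceq I$ and $\lambda\operatorname{tr}(\Delta W^{-1})\le\lambda d/\kappa=\eta$. Multiplying (2.4) by $\Delta$ and taking traces gives
$$
\operatorname{tr}(\Delta\hat\Pi)\le\operatorname{tr}\hat R+\tfrac{17}8\eta .
$$
Together with Lemma 3 and (4.4), this yields $\operatorname{tr}(\Delta\bar\Pi)\le r+8\eta$.

Let $(w_i,z_i)$ be the eigenvalues and unit eigenvectors of $W_\Omega$, with the $z_i$ padded by zeros. The function $\psi(w)=w^2/(w+\kappa)$ is convex, and $z_i^\top Wz_i=w_i$. By Jensen's inequality,
$$
\operatorname{tr}(\Delta\Pi)=\sum_i\frac{z_i^\top\psi(W)z_i}{w_i}\ge\sum_i\frac{w_i}{w_i+\kappa}.
$$
For a spanning mask, (4.5) shows that the $r$ largest terms add up to at least $r-\eta$. Any further eigenvalue above $\kappa$ adds at least $1/2$.

Call a mask *good* if it is spanning and $W_\Omega$ has only $r$ eigenvalues above $\kappa$. If $q$ is the probability of being spanning but not good, then
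$$
(1-\eta/r)(r-\eta)+q/2\le r+8\eta .
$$
So $q\le20\eta$, and a mask fails to be good with probability at most $21\eta<\theta$.

*Step 3: good masks determine $U$.* The checks supported in good masks span $U^\perp$. Otherwise some $y\notin U$ would be orthogonal to all of them. No good mask would detect $y$, contradicting (A1).

We can therefore choose a basis $\zeta_1,\dots,\zeta_{d-r}$ of $U^\perp$ made of unit checks of minimal support, each supported in a good mask.

For a good mask, let $Z\subset\mathbb R^\Omega$ be spanned by the eigenvectors of $W_\Omega$ with eigenvalue at most $\kappa$. By (4.5), $\|P_{U_\Omega}P_Z\|\le\sqrt{\kappa/\omega}$. The space $Z$ has the same dimension as the orthogonal complement of $U_\Omega$, so their projections differ by at most $\sqrt{\kappa/\omega}$. Projecting each $\zeta_i$ onto the corresponding $Z$ gives a vector $\tilde\zeta_i$ with
$$
|\zeta_i-\tilde\zeta_i|\le\sqrt{\kappa/\omega},\qquad\tilde\zeta_i^\top W\tilde\zeta_i\le\kappa .
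$$
The $r$ leading eigenvalues of $W$ are at least $\omega$, so $W\succeq\omega P_V$. It follows that $|P_V\zeta_i|\le2\sqrt{\kappa/\omega}$. By the definition of $\chi$,
$$
\delta:=\|P_V-P_U\|=\|P_VP_{U^\perp}\|\le2\chi\sqrt{d\kappa/\omega}.
$$

*Step 4: completion.* Put $s=1/(\sqrt r\chi^2)$. For a spanning mask, writing $u\in U$ in the basis $X$ shows that $|u_\Omega|\ge s|u|$. Since $\delta\le s/4$, we get $|v_\Omega|\ge s|v|/2$ for all $v\in V$.

Also $|x_j-P_Vx_j|\le\delta\chi$. The $j$-th column of $\hat A_W$ is therefore within $2\delta\chi/s$ of $P_Vx_j$, and
$$
\|\hat A_W-A_0\|_2\le3\sqrt n\,\delta\chi/s\le(\chi n)^{c_1}\sqrt\lambda .\qquad∎
$$

#### 4.2.2 Proof of Theorem 2

We have $T(W)\succeq\lambda I$, so all iterates satisfy $W\succeq\lambda I$. By (2.4), $\|G\|\le\nu+2$. The update is that of Lemma 1 with $\Delta=-\gamma G$, and $\|\Delta\|\le1/2$ because $\nu\ge4$. Consider
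$$
\Phi(W)=\frac1n\sum_j\ell(W;x_j,\Omega_j)-\alpha\log\det W+\lambda\operatorname{tr}W^{-1}.
$$
For $|s|\le1/2$, we have $h(s)\le2s^2$ and $-\log(1+s)\le-s+s^2$. Using (4.2) and $(I+\Delta)^{-1}=I-\Delta+h(\Delta)$, we obtain
$$
\Phi(W')-\Phi(W)\le\operatorname{tr}(\Delta G)+(2\nu+3)\|\Delta\|_2^2\le-\frac\gamma2\|G\|_2^2 .
$$
As long as (2.2) fails, each step lowers $\Phi$ by at least $\gamma\alpha^2/128$. Initially, $\Phi(I)\le\nu\log(1+\chi^2)+d$. Applying (4.3) to the empirical law of the masks gives $\Phi\ge-d\log(1/\lambda)$. The bound on the number of iterations follows. ∎

#### 4.2.3 Proof of the corollaries

For Corollary 1, uniqueness forces every $\Omega_j$ to be spanning. If $\Omega$ is spanning with probability below $1/2$, this has probability at most $2^{-n}\le e^{-d}$. Otherwise, Lemma 4(1) gives (A1), and Theorems 1 and 2 apply.

For Corollary 2, general position implies that all masks are spanning and that (A2) holds with $N=n-r+1$. Lemma 4(2) gives (A1), and (2.3) follows from $n\ge Cd^6$. ∎

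### 4.3 Proof of Theorem 3

Bars now refer to simulated masks. Each row belongs to such a mask with probability at least $1/d\ge\alpha$. All iterates satisfy $W\succeq\lambda I$, and the recorded ones, $W_1,\dots,W_K$, satisfy $\bar\Pi\succeq\frac\alpha2I$.

*Step 1: the batches are accurate.* We claim that, with probability at least $1-1/(2d)$, every round satisfies
$$
\bar R-2\xi\bar\Pi\preceq\tilde R\preceq\bar R .
\tag{4.6}
$$

Fix a position after the $r$-th in the orderings. Adding the row in that position to $\Lambda_l$ gives $L$ independent uniform masks. Apply Lemma 3 to them, with all columns equal to $x_j$ and both accuracy parameters equal to $\xi\alpha/(16\nu)$. Then take a union bound over $j$ and the position.

For $c_6$ large, the following holds with probability at least $1-1/(4d)$. For all $j$ and $W$, the means of $R(x_j,\Omega)$ under simulated and uniform masks differ by at most $\xi\alpha/8$ in norm.

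The mask of a newly drawn column is uniform and independent of the past. At most a fraction $\xi/(8\nu)$ of the columns has been used, and $0\preceq\mathbb E_\Omega R\preceq\nu\bar\Pi$ for each column. The conditional mean of the next matrix $R$ therefore lies between $\bar R-\frac\xi2\bar\Pi$ and $\bar R+\frac\xi2\bar\Pi$.

We use the matrix Freedman inequality [17]. If symmetric $d\times d$ martingale differences have norm at most $a$, and their total conditional variance has norm at most $v$, then their sum has norm at least $s$ with probability at most $2d\exp\big(-s^2/(2v+2as/3)\big)$.

Apply it to the centred matrices $\bar\Pi^{-1/2}R\bar\Pi^{-1/2}$ of one batch, with $a=2\nu/\alpha$, $v=4m\nu^2/\alpha$ and $s=m\xi/2$. The failure probability is at most $1/(4dK)$. This proves (4.6).

*Step 2: each round takes polynomial time.* Since $\tilde R\preceq\nu\bar\Pi$ and $h(s)\ge s-1$ for $s\ge0$, we have $F\ge-\nu k$.

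Start from $\Gamma=0$. While $\nabla F(\Gamma)$ has a unit eigenvector $z$ with eigenvalue below $-\xi\alpha/2$, add $\frac{\xi\alpha}{4\nu}zz^\top$ to $\Gamma$. As $h''\le2$ on $[0,\infty)$, each addition lowers $F$ by at least $\xi^2\alpha^2/(16\nu)$. So the required $\Gamma$ is found after polynomially many additions.

Next, consider
$$
\Psi(W)=\mathbb E_{x,\Omega}\,\ell(W;x,\Omega)-\alpha\log\det W,\qquad e(W)=\mathbb E\operatorname{tr}\big(I-\lambda W_\Omega^{-1}\big).
$$
By (4.3), $\Psi\ge-k\log(1/\lambda)$. Also $\Psi(I)\le\nu\log(1+k4^b)$. The operations of a round act on $\Psi$ as follows.

- Each replacement in instruction 1 can only decrease $Q$. It changes $\Psi$ by at most $\alpha/2-\alpha\log2<-\alpha/6$.
- Instruction 3 changes $\Psi$ by at most $F(\Gamma)\le0$, by (4.2) and (4.6).
- Instruction 4 changes $\mathbb E\log\det W_\Omega$ by at most $-t\,e(W')$. It multiplies $Q$ by at most $1/(1-t)$, and it increases $-\alpha\log\det W$ by at most $\eta t/(1-t)$.

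The function $e$ is increasing in $W$, and $Q$ is decreasing. Since $W'\succeq W_s$, instruction 4 of round $s$ changes $\Psi$ by at most
$$
-t\,e(W_s)+\frac t{1-t}\big(f(W_s)+\eta\big).
\tag{4.7}
$$
As $f\le\nu$, the total number of replacements in instruction 1 is polynomial.

*Step 3: some recorded weight matrix is good.* Put $\mu=\eta/(d4^b)$ and
$$
D(W)=\log\det\big(B(W)+\mu I\big).
$$
This function is decreasing in $W$. It is at least $r\log\mu$, and $D(I)\le r\log2$. Instruction 4 raises it by at most $2rt$. Let $\delta_s=D(W_s)-D(W_s')\ge0$, and write $\operatorname{av}$ for the average over rounds. The choices of $t$ and $K$ give
$$
\operatorname{av}\,2\nu\delta_s\le4\nu rt+\frac{2\nu r\log(2/\mu)}K\le2\eta .
\tag{4.8}
$$

With $M=\Pi\Gamma\Pi$, we have $\nabla F=\bar\Pi-\tilde R+\nu\,\mathbb Eh'(M)$. Moreover, $h'(u)\le2(u-h(u))$ for $u\ge0$. The condition on $\nabla F$ and (4.6) thus imply
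$$
\bar R\preceq(1+3\xi)\bar\Pi+2\nu\,\mathbb E[M-h(M)].
$$
By (4.1), $H^\top\mathbb E[M-h(M)]H=B(W_s)-B(W_s')$. For positive definite $Y,Y'$, we have $\operatorname{tr}[Y^{-1}(Y-Y')]\le\log\det Y-\log\det Y'$. Lemma 2 now yields
$$
f(W_s)\le r+4\eta+2\nu\delta_s .
$$
By (4.8), $\operatorname{av}f(W_s)\le r+6\eta$, and $f(W_s)>2r$ in at most a fraction $3\eta/r$ of the rounds.

Summing (4.7) and using the bounds on $\Psi$ gives
$$
\operatorname{av}e(W_s)\le\frac{r+7\eta}{1-t}+\eta\le r+9\eta .
$$
Since $e\ge0$, some recorded $W$ satisfies both
$$
f(W)\le2r\qquad\text{and}\qquad e(W)\le\frac{r+9\eta}{1-3\eta/r}\le r+13\eta .
\tag{4.9}
$$

*Step 4: $U$ is among the candidates.* Fix a $W$ satisfying (4.9). As $\varphi(\nu)=4r$, at least half of the columns have $\bar Q\le\nu$. Any $r$ of them are independent, and their $r\times r$ submatrices have smallest singular value at least $1/\chi_0$. The argument for (4.5) gives $W_\Omega\succeq\omega P_{U_\Omega}$ for every mask of size $k$, with $\omega=\alpha/(2r\nu\chi_0^2)$.

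The $r$ largest eigenvalues of $W_\Omega$ therefore contribute at least $r-\eta$ to $\operatorname{tr}(I-\lambda W_\Omega^{-1})$. The last one contributes a non-negative amount, and at least $1/2$ if it exceeds $2\lambda$. By (4.9), it exceeds $2\lambda$ for at most a fraction $28\eta<1/(4k)$ of the simulated masks. So, for some $l$, at most $d/(4k)$ rows fail the eigenvalue test.

For a row that passes, the unit eigenvector lies within $\sqrt{2\lambda/\omega}$ of the line of checks supported in $\Lambda_l\cup\{i\}$. A unit check on this line has $i$-th coordinate at least $1/(\sqrt k\chi_0)$ in absolute value. After scaling, the error is thus at most $Ck\chi_0^2\sqrt{\lambda/\omega}$, which is below $1/(2\chi_0^2)$ for $c_3$ large. Distinct admissible fractions differ by at least $1/\chi_0^2$. Rounding by continued fractions therefore returns the true coefficients.

It remains to reach the other rows. A fixed set of $q\le d/(4k)$ rows meets a uniform mask in exactly one row with probability at least
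$$
\frac{qk}d\Big(1-\frac{(k-1)(q-1)}{d-1}\Big)\ge\frac{3qk}{4d}.
$$
By Chernoff's bound, this happens for at least $rq$ of the observed masks, except with probability $e^{-cnqk/d}$. A union bound shows that it holds for all such sets with probability at least $1-1/(4d)$.

Apply this to the set of unknown rows. As long as that set is non-empty, one of its rows is the only unknown row of at least $r$ masks. The linear systems involved are invertible by general position, so the attempt ends with $U$.

*Step 5: wrong candidates are rejected.* Let $V\ne U$ be a candidate, and pick $y\in V\setminus U$. By Lemma 4(2), a uniform mask detects $y$ with probability at least $k/d$.

For such a mask, $V_\Omega\ne U_\Omega$ and $\dim V_\Omega\le r$. Hence $\{u\in U:u_\Omega\in V_\Omega\}$ is a proper subspace of $U$, and it contains at most $r-1$ columns of $A_0$.

The masks set aside are independent of the candidates. The expected number of their columns that reject $V$ is at least $cnk/d$, so $V$ survives with probability at most $e^{-cnk/d}$. There are at most $KL\le n^C$ candidates. All the wrong ones are therefore rejected with probability at least $1-1/(4d)$.

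The subspace $U$ passes the test and determines every column. Adding the failure probabilities completes the proof. ∎

*Remark 2 (finite precision).* In both algorithms $W\succeq\lambda I$, and each update multiplies $\|W\|$ by at most a polynomial factor. The logarithms of all condition numbers are thus polynomially bounded. The decreases of the potentials and the tolerances of the tests are inverse polynomial, on the scale of $W$. Polynomially many binary digits therefore suffice, and for integer matrices the running times are polynomial in the bit model.
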